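# Gomory-Hu Trees from Smaller Gomory-Hu Trees: A Short Proof of the Almost-Linear Time Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Abboud, Li, Panigrahi, and Saranurak (FOCS 2023) proved that a Gomory-Hu tree of an undirected graph with $m$ edges and polynomially bounded integer weights can be computed in randomized $m^{1+o(1)}$ time. We give a short proof of this theorem. Its main step is a self-reduction: a tree for $t$ terminals can be built from trees for $O(\sqrt t)$ terminals, on graphs whose total size is larger by only a polylogarithmic factor. The reduction uses no tree packing, multiplicative weights, sparsifiers, expanders, or dynamic shortest paths. On $n$-vertex graphs its overhead over max-flow is $(\log n)^{O(\log\log n)}$. This exceeds the polylogarithmic overhead of the best known reduction, but it suffices for the theorem.**

***Index Terms*—Gomory-Hu trees, Minimum cuts, Maximum flows, Self-reduction**

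## I. Introduction

Consider a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges, and positive integer weights bounded by a polynomial in $n$.¹ In 1961, Gomory and Hu [GH61] found that one weighted tree on $V$ describes a minimum cut for every pair of vertices. Deleting a lightest edge on the tree path from $a$ to $b$ divides $V$ into the sides of a minimum $(a,b)$-cut of $G$, and the weight of that edge is the value of the cut. Such a *Gomory-Hu tree* therefore solves the all-pairs min-cut and all-pairs max-flow problems, with one path-minimum query per pair.

The original construction makes $n-1$ max-flow calls. Six decades later, Abboud, Li, Panigrahi, and Saranurak reached an almost optimal running time.

**Theorem I.1** (Theorem I.1 in [ALPS23])**.** *A Gomory-Hu tree of a connected undirected graph with $m$ edges and polynomially bounded positive integer weights can be computed in $m^{1+o(1)}$ time by a randomized algorithm that is correct with high probability.*

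Their proof takes more than 50 pages, and they asked for one closer in spirit to the short argument of Gomory and Hu. This paper gives such a proof. We derive Theorem I.1 from almost-linear-time max-flow [CKL+22], [vdBCP+23] and the following reduction.

**Theorem I.2.** *For graphs as in Theorem I.1, a Gomory-Hu tree can be computed with high probability using max-flow calls on graphs with $m(\log n)^{O(\log\log n)}$ edges in total, and $m(\log n)^{O(\log\log n)}$ additional time.*

The reduction quotes three standard facts: the splitting step of Gomory and Hu, the isolating cuts lemma, and fast flow decomposition. Everything else is proved below. Reductions with only $\tilde O(m)$ edges in their flow calls are known ([ALPS23, Theorem I.3] and [PY26]). We do not recover that refinement, and Theorem I.1 does not need it.

¹ The bound on the weights is also the standing assumption of [ALPS23]. For a disconnected graph, join the trees of the components by edges of weight zero.

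### A. Related Work

Table I lists reductions to max-flow for weighted graphs. The earlier almost-linear ones all use the *guide trees* of [AKL+22], which descend from Karger's min-cut algorithm [Kar00]. A simple reduction without guide trees appears in [PKYY25], but on weighted graphs it takes quadratic time.

The closest work, and the simplest previous proof we know, is by Probst Gutenberg and Yuan [PY26]. Their reduction is deterministic and has polylogarithmic overhead. Its single-source algorithm has four components:

1. an ordering of the terminals, obtained from terminal-strong decompositions;
2. a vertex sparsifier that preserves a laminar family of cuts;
3. a multiplicative weights scheme over dyadic rectangles, which produces guide trees;
4. a divide-and-conquer algorithm that extracts min-cuts from a guide tree.

We keep a weak, randomized form of the first component and prove it directly from max-flow. We replace the other three by one uncrossing argument, a recursive call, and a knockout tournament.

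| Reference | Edges in flow calls | Other time | Main machinery |
|---|---|---|---|
| [GH61] | $O(nm)$ | $O(nm)$ | Uncrossing |
| [AKL+22] | $\tilde O(m)$ | $\tilde O(n^2)$ | Steiner tree packing |
| [ALPS23] | $\tilde O(m)$ | $\tilde O(m)+n^{1+o(1)}$ | Packing, dynamic shortest paths, expander routing |
| [AKL+25] | $m^{1+o(1)}$ | $m^{1+o(1)}$ | Packing, dynamic shortest paths, expander decomposition |
| [PY26] | $\tilde O(m)$ | $\tilde O(m)$ | Components 1–4 above |
| **Theorem I.2** | $m(\log n)^{O(\log\log n)}$ | $m(\log n)^{O(\log\log n)}$ | Uncrossing, sampling |

TABLE I: Reductions from Gomory-Hu trees to max-flow in weighted graphs. Those of [GH61], [AKL+25], and [PY26] are deterministic.

## II. Technical Overview

This section states the lemmas and derives the theorems from them. Sections III–V prove the lemmas.

*a) Notation:* Throughout, $n\ge2$ is the number of vertices of the original input and $L=\lceil\log_2 n\rceil$. The notation $\tilde O$ hides powers of $L$. *With high probability* (whp) means with probability at least $1-n^{-c}$, for a constant $c$ that we may choose as large as we like.

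In the lemmas, $G=(V,E)$ is any graph obtained from the input by contracting vertex sets, merging parallel edges, and deleting loops, and $m$ is its number of edges. Thus $G$ is connected and has total weight $n^{O(1)}$. A computation on $G$ is *cheap* if it takes $\tilde O(m)$ time plus max-flow calls with $\tilde O(m)$ edges in total.

Let $\delta(S)=\delta(V\setminus S)$ be the weight of the edges leaving $S\subseteq V$. We say that $S$ *splits* $X$ if $X$ meets both $S$ and $V\setminus S$. An $(a,b)$-*cut* is a set containing $a$ but not $b$. The least value of such a cut is $\lambda(a,b)$, a cut attaining it is an $(a,b)$-*mincut*, and $\lambda(a,a)=\infty$. We use the elementary inequalities

$$\delta(S\cap Y)+\delta(S\cup Y)\le\delta(S)+\delta(Y),\tag{1}$$

$$\lambda(a,b)\ge\min\{\lambda(a,v),\lambda(v,b)\}.\tag{2}$$

By (1), one $(a,b)$-mincut $C(a,b)$ is contained in all the others. Its complement is a $(b,a)$-mincut, so $C(a,b)$ and $C(b,a)$ are disjoint.

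*b) Cut Trees:* A *partition tree* is a tree whose nodes, called *bags*, partition $V$. Each tree edge induces a cut of $G$. A *branch* at a bag $B$ is the union of the bags in one component of the tree minus $B$. The *auxiliary graph* $G_B$ is obtained from $G$ by contracting each branch at $B$.

Let $U\subseteq V$ be a nonempty set of *terminals*. A partition tree is a *partial cut tree* for $(G,U)$ if every bag contains a terminal, and every tree edge $BB'$ induces an $(a,b)$-mincut for some terminals $a\in B$ and $b\in B'$. The edge is weighted by the value of this cut.

A *cut tree* is a partial cut tree with exactly one terminal per bag. In a cut tree, (2) shows that a lightest edge on the path between two terminals induces a mincut for them. For $U=V$, a cut tree is therefore a Gomory-Hu tree.

*c) Standard Tools:* These are the three facts that we quote.

**Fact II.1** (Splitting a Bag [GH61]; see [CCPS97, Section 3.5])**.** *Let $a\ne b$ be terminals in a bag $B$ of a partial cut tree, and let $S$ be an $(a,b)$-mincut of $G_B$. Replace $B$ by two adjacent bags $B\cap S$ and $B\setminus S$, and attach each branch to the bag on its own side of $S$. The result is a partial cut tree.*

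**Fact II.2** (Isolating Cuts [LP20], [AKT21])**.** *Let $R\subseteq V$ with $|R|\ge2$. For $v\in R$, let $S_v$ be the inclusion-minimal minimizer of $\delta(S)$ subject to $S\cap R=\{v\}$. The sets $S_v$ are pairwise disjoint, and computing all of them is cheap.*

**Fact II.3** (Flow Decomposition [ST83]; see [KRV09])**.** *A flow in an $m$-edge graph decomposes into cycles and $O(m)$ source-sink paths. The first edge, last edge, and value of every path in one such decomposition can be listed in $O(m\log m)$ total time.*

We also need a size bound for auxiliary graphs. Bounds of this kind appear in [AKT20].

**Lemma II.4** (Auxiliary Graphs)**.** *The auxiliary graphs of any partition tree have $O(mL)$ edges in total, and can be built in $\tilde O(m)$ time.*

### A. From Gomory-Hu Tree to Paired Mincuts

Earlier algorithms reduce cut trees to computing $\lambda(s,u)$ for one source $s$ and all terminals $u$. We go one step further. It is enough to find mincuts for disjoint pairs of terminals, and the algorithm may choose the pairs itself.

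**Problem II.5** (Paired Mincuts)**.** *We are given $G$, a vertex $s$, an integer $\tau\ge1$, and a set $A$ of at least two vertices with $\lambda(a,b)\ge\tau$ for all $a,b\in A$. Output any $\lfloor|A|/2\rfloor$ disjoint ordered pairs $(a,b)$ from $A$. With each pair, report the value of a cut that contains $a$ and $s$ but not $b$. If $\lambda(a,b)<2\tau$, this cut must be an $(a,b)$-mincut.*

We call $a$ the *winner* of the pair and $b$ the *loser*. The cuts themselves are not output.

**Lemma II.6** (Reduction to Paired Mincuts)**.** *A cut tree for $(G,U)$ can be computed whp by a cheap computation and calls to Problem II.5. The calls have $|A|\le|U|$, and their graphs have $\tilde O(m)$ edges in total.*

### B. Part I: Ordering the Terminals via Max-Flow

The pairs will be neighbors in the following ordering. It is a randomized version of the line embedding of [PY26, Theorem 3.1], which handles all small cuts at once.

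**Lemma II.7** (Ordering)**.** *Given $G$, $A$, and $\tau$ as in Problem II.5, a cheap randomized computation orders $A$ so that the following holds for some $k=O(L^3)$. Each fixed set $S$ with $\delta(S)<2\tau$ splits, whp, at most $k$ pairs of consecutive vertices.*

Algorithms based on guide trees pay a factor exponential in the number of tree edges that a cut splits. Most of the work in [ALPS23] and [PY26] goes into making this number a constant. Our algorithm can use the polylogarithmic bound as it stands.

### C. Part II: Paired Mincuts via Smaller Cut Trees

Divide the ordering into blocks of about $\sqrt{|A|}$ pairs. A small cut splits at most $k$ blocks. If we select blocks at rate $1/(2k)$, then the mincut of a pair in a selected block is likely to split no *other* selected block. Our main observation is that one cut tree, with a terminal for each selected block, then gives every such block its own graph in which to look for mincuts.

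**Lemma II.8** (Contracting Blocks)**.** *Let $X_1,\dots,X_r\subseteq V$ be disjoint and nonempty. Contract each $X_i$ to a vertex $x_i$, and take a cut tree of the resulting graph for the terminals $x_1,\dots,x_r$. Undo the contractions to obtain a partition tree of $G$ with bags $B_i\supseteq X_i$.*

*Let $a\neq b$ lie in $X_i$. If some $(a,b)$-mincut of $G$ splits no $X_j$ with $j\ne i$, then $\lambda(a,b)$ is the same in $G_{B_i}$ as in $G$.*

Both the number of blocks and their sizes are $O(\sqrt{|A|})$, so all the remaining work can be done recursively.

**Lemma II.9** (Reduction to Smaller Cut Trees)**.** *Problem II.5 can be solved whp by a cheap computation and calls to a cut tree algorithm. Each call has at most $2\lceil\sqrt{|A|}\rceil$ terminals, and their graphs have $\tilde O(m)$ edges in total.*

### D. Conclusion: Proof of the Main Theorems

*Proof of Theorem I.2.* We compute a cut tree for $t$ terminals as follows, starting with $U=V$. If $t\le200$, apply Fact II.1 $t-1$ times, which is cheap. Otherwise, combine Lemmas II.6 and II.9. This takes a cheap computation and recursive calls with $\tilde O(m)$ edges in total. Each call has at most $2\lceil\sqrt t\rceil\le t^{2/3}$ terminals.

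The recursion has depth $O(\log\log n)$, and each level multiplies the total number of edges by at most $(\log n)^{O(1)}$. This gives both bounds. We abort if they are exceeded, which can happen only after an error.

The randomized lemmas are invoked $O(n^3)$ times. Each invocation fails with probability at most $n^{-c}$ when its input is valid and its calls are answered correctly. A union bound on the first failure completes the proof. ∎

*Proof of Theorem I.1.* A maximum flow in a graph with $m'$ edges and integer capacities at most $W$ can be computed in $(m')^{1+o(1)}\log^{O(1)}(2W)$ time [CKL+22], even deterministically [vdBCP+23]. Our flow instances have sizes and capacities $n^{O(1)}$, so they cost $n^{o(1)}$ time per edge. Since $n\le m+1$, Theorem I.2 gives total time $m^{1+o(1)}$. ∎

## III. From Gomory-Hu Tree to Paired Mincuts

### A. Building the Auxiliary Graphs

*Proof of Lemma II.4.* We use heavy paths [ST83]. Root the tree. At each non-leaf bag, call the edge to one child with the most descendants *heavy*, and call all other edges *light*. Any tree path has at most $2L$ light edges.

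An edge $e$ of $G$ appears in $G_B$ exactly when $B$ lies on the tree path between the bags of its endpoints. Call the appearance *ordinary* if this path has two heavy edges at $B$. Each $e$ has only $O(L)$ other appearances. All ordinary appearances at $B$ join the parent's branch to the heavy child's branch, so they merge into one edge. There are at most $m+1$ bags, and the size bound follows.

To build the graphs, jump along the $O(L)$ heavy-path segments of each $e$ and list its non-ordinary appearances. Its ordinary appearances form one interval in each segment. Prefix sums along the heavy paths therefore give their merged weights. ∎

### B. Single-Source Values via a Tournament

**Lemma III.1.** *Given $s\in U$, the values $\lambda(u,s)$ for all $u\in U$ can be computed with $\tilde O(m)$ time and $O(L^2)$ calls to Problem II.5 on $G$, each with $A\subseteq U$.*

*Proof.* Let $U_\tau=\{u\in U:\lambda(u,s)\ge\tau\}$. Then $U_1=U$, and by (2) every subset of $U_\tau$ satisfies the connectivity promise of Problem II.5. For $\tau=1,2,4,\dots$, we compute $\bar\lambda(u,s)$ for all $u\in U_\tau$, where $\bar\lambda=\min\{\lambda,2\tau\}$. This identifies $U_{2\tau}$ and gives the exact values on $U_\tau\setminus U_{2\tau}$. After $O(L)$ doublings, $U_\tau=\{s\}$.

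Fix $\tau$ and start with $A=U_\tau$. While $|A|>1$, solve Problem II.5 and delete the losers from $A$. The source never loses, so after at most $L$ rounds $A=\{s\}$. For each pair $(a,b)$, the reported value capped at $2\tau$ equals $\bar\lambda(a,b)$. We claim that

$$\bar\lambda(b,s)=\min\{\bar\lambda(a,b),\bar\lambda(a,s)\}.\tag{3}$$

Inequality (2) also holds for $\bar\lambda$, which gives "$\ge$".

For the other direction, first note that $\bar\lambda(b,s)\le\bar\lambda(a,b)$. This is trivial if $\bar\lambda(a,b)=2\tau$. Otherwise, the reported cut is an $(a,b)$-mincut that separates $b$ from $s$. It now follows from (2) that $\bar\lambda(a,s)\ge\min\{\bar\lambda(a,b),\bar\lambda(b,s)\}=\bar\lambda(b,s)$. This proves (3).

Starting from $\bar\lambda(s,s)=2\tau$, apply (3) to the rounds in reverse order to obtain all the values. ∎

### C. Cut Trees from Single-Source Values

The next step is known. The random source comes from [BHKP07], [AKT20], and its combination with sampled isolating cuts from [LP21], [AKL+22]. We include a short analysis.

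*Proof of Lemma II.6.* Start with the single bag $V$. In each round, build the auxiliary graphs. Then do the following in $G_B$, for every bag $B$ with at least two terminals.

1. Choose $s\in U\cap B$ uniformly at random. Compute $\lambda(v,s)$ for all $v\in U\cap B$ by Lemma III.1.
2. Choose $j\in\{1,\dots,L\}$ uniformly at random. Let $R$ contain $s$, and each other terminal of $B$ independently with probability $2^{-j}$.
3. If $|R|\ge2$, compute the isolating cuts $S_v$ of $R$. Use Fact II.1 to split off every $S_v$ with $v\ne s$ and $\delta(S_v)=\lambda(v,s)$.

The cuts in Step 3 are disjoint and avoid $s$. Splitting off one of them merely contracts it in the auxiliary graph of the bag of $s$, so the others remain mincuts. Hence all the splits are valid, and they can be made together in linear time.

We show that $O(L^2)$ rounds suffice whp. Let $\Phi$ be the number of ordered pairs of distinct terminals that share a bag. Consider a bag $B$ with $t\ge2$ terminals. Let $c_{vs}$ be the number of them in $C(v,s)$, with this cut taken in $G_B$. By disjointness, $c_{vs}+c_{sv}\le t$.

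Fix $s$ and $v\ne s$. Some choice of $j$ has $c_{vs}\le2^j\le2c_{vs}$, and so

$$\Pr\big[R\cap C(v,s)=\{v\}\big]\ge\frac1L\cdot2^{-j}(1-2^{-j})^{c_{vs}-1}\ge\frac1{6Lc_{vs}}.$$

In this event $C(v,s)$ isolates $v$. Every minimum isolating cut of $v$ is then a $(v,s)$-mincut, so $S_v=C(v,s)$ and this set is split off. Doing so separates $c_{vs}(t-c_{vs})$ ordered pairs whose first member lies in $S_v$.

The sets $S_v$ are disjoint, so no pair is counted twice. The expected number of ordered pairs separated in $B$ is therefore at least

$$\frac1t\sum_s\sum_{v\ne s}\frac{t-c_{vs}}{6L}\ \ge\ \frac1{6Lt}\binom t2\,t\ =\ \frac{t(t-1)}{12L}.$$

Thus each round multiplies $\mathbb E[\Phi]$ by at most $1-1/(12L)$. Initially $\Phi<n^2$, so whp $\Phi=0$ after $O(L^2)$ rounds. Lemma II.4, Lemma III.1, and Fact II.2 bound the cost of each round. ∎

## IV. Part I: Ordering the Terminals via Max-Flow

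As in [PY26], we grow a tree on $A$ in rounds and output its depth-first order. We obtain the tree edges by pairing the ends of flow paths, as in [KRV09], and the flows come from the binary labeling of [LP20].

*Proof of Lemma II.7.* Maintain a forest $F$ on $A$, whose edges need not belong to $G$, and a set $R$ containing one vertex from each tree of $F$. Initially $F$ has no edges and $R=A$. While $|R|\ge2$, perform the following round.

*a) Finding a Large Flow:* Temporarily attach to each $a\in R$ a new leaf $a'$, by an edge of weight $\tau$. A cut separating $a'$ from $b'$ either cuts a leaf edge or separates $a$ from $b$, so its value is at least $\tau$.

Number the new leaves $0,\dots,|R|-1$ in binary, using $\lceil\log_2|R|\rceil\le L$ bits. For each bit, compute a maximum flow from the leaves with that bit equal to $0$ to the leaves with that bit equal to $1$.

Deleting the edges of the corresponding minimum cuts puts all $|R|$ new leaves in different components. Each of these components has boundary at least $\tau$, and an edge lies on at most two boundaries. Hence the cuts have total value at least $\tau|R|/2$, and one of the flows has value at least $\tau|R|/(2L)$.

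*b) Sampling Edges:* Decompose this flow by Fact II.3. Let $\varphi(a,b)$ be the total value of its paths from $a'$ to $b'$. The leaf edge ensures that $\sum_b\varphi(a,b)\le\tau$.

Independently, each $a\in R$ whose leaf is a source picks at most one partner, picking $b$ with probability $\varphi(a,b)/\tau$. If $a$ picks $b$, add $ab$ to $F$ and remove $a$ from $R$. Partners lie on the sink side and stay in $R$. So $F$ remains a forest with one vertex of $R$ per tree.

*c) Number of Rounds:* In expectation, at least $|R|/(2L)$ vertices leave $R$. Each round therefore multiplies $\mathbb E[|R|-1]$ by at most $1-1/(2L)$. After $O(L^2)$ rounds, $F$ is whp a single tree. We stop at that point in any case and output a depth-first preorder of $F$. The whole computation is cheap.

*d) Number of Split Pairs:* Fix $S$ with $\delta(S)<2\tau$, and condition on everything before the sampling step of a round. If $S$ splits $\{a,b\}$, every flow path from $a'$ to $b'$ uses an edge of $G$ across $S$. The values $\varphi(a,b)$ of such pairs thus sum to at most $\delta(S)$.

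The number of new edges of $F$ that $S$ splits is therefore a sum of independent indicators with total mean below $2$. It is at least $h$ with probability at most $2^h/h!$, so it is $O(L)$ whp. Over all rounds, $S$ splits $O(L^3)$ edges of $F$ whp.

When $F$ is a tree, the depth-first walk traverses each of its edges twice. Between two consecutive vertices of the preorder that $S$ separates, the walk traverses an edge that $S$ splits. Hence $S$ splits $O(L^3)$ consecutive pairs. ∎

## V. Part II: Paired Mincuts via Smaller Cut Trees

### A. Contracting Blocks

We use the uncrossing argument of [GH61]. The cut we want splits $X_i$, so it does not exist in the contracted graph. Its intersection with a branch at $B_i$ does exist there, and this is all that the argument needs.

*Proof of Lemma II.8.* Let $S$ be an $(a,b)$-mincut of $G$ that splits no block other than $X_i$. Let $Y$ be a branch at $B_i$, and let $B_j\subseteq Y$ be the bag adjacent to $B_i$. Then $Y$ is an $(x_j,x_i)$-mincut of the contracted graph. In other words, it has least value among the sets that contain $X_j$, avoid $X_i$, and split no block.

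Suppose that $X_j\subseteq S$. Then $S\cap Y$ is one of these sets, so $\delta(S\cap Y)\ge\delta(Y)$, and (1) gives $\delta(S\cup Y)\le\delta(S)$. Otherwise $X_j\subseteq V\setminus S$, and the same argument for $V\setminus S$ gives $\delta(S\setminus Y)\le\delta(S)$.

Replace $S$ by $S\cup Y$ in the first case and by $S\setminus Y$ in the second. The new set differs from the old one only inside $Y$. It is still an $(a,b)$-mincut that splits no block other than $X_i$, and it does not split $Y$.

The branches are disjoint, so treating them in turn gives an $(a,b)$-mincut that splits none of them. This is a cut of $G_{B_i}$. Contraction cannot decrease $\lambda(a,b)$, so the two values agree. ∎

### B. The Algorithm

*Proof of Lemma II.9.* Order $A$ as $a_1,a_2,\dots$ by Lemma II.7, and form the pairs $\{a_1,a_2\},\{a_3,a_4\},\dots$. Let $q=\lceil\sqrt{|A|}\rceil$. Group the pairs into *blocks* of $q$ consecutive pairs, where the last block may be shorter. There are at most $q$ blocks, each with at most $2q$ vertices.

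Repeat the following trial $\Theta(kL)$ times.

1. Select each block independently with probability $1/(2k)$. If none is selected, end the trial.
2. Contract each selected block, and compute a cut tree with the contracted vertices as terminals. Undo the contractions and build the auxiliary graphs.
3. For each selected block $X$, with bag $B$, compute a cut tree for $(G_B,X)$.
4. For each pair in $X$, find a lightest edge on its path in this tree. The edge induces a cut of $G_B$, and hence of $G$. Record its value and which member of the pair is on the side of $s$.

For each pair, output a record of least value, with the member on the side of $s$ as the winner.

*a) Cost:* Every call has at most $2q$ terminals. By Lemma II.4, the graphs of one trial have $O(mL)$ edges in total and take $\tilde O(m)$ time to build. Step 4 needs one path-minimum query and $O(1)$ ancestor tests per pair, which take $\tilde O(m)$ time in all. There are $\tilde O(1)$ trials.

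*b) Correctness:* Before drawing the ordering, fix an $(a,b)$-mincut $S_{ab}$ for all $a,b\in A$ with $\lambda(a,b)<2\tau$. By Lemma II.7 and a union bound, whp each of these at most $n^2$ cuts splits at most $k$ consecutive pairs. Blocks are disjoint intervals of the ordering, so each such cut splits at most $k$ blocks. Condition on this event.

Consider a pair $\{a,b\}$ in a block $X$, with $\lambda(a,b)<2\tau$. A trial selects $X$, and no other block that $S_{ab}$ splits, with probability at least

$$\frac1{2k}\Big(1-\frac k{2k}\Big)=\frac1{4k}.$$

By Lemma II.8, such a trial records a cut of value $\lambda(a,b)$. Whp this happens at least once for every such pair. Every record comes from a cut of $G$ separating the pair, so a least record comes from a mincut.

For a pair with $\lambda(a,b)\ge2\tau$, any record is a valid answer, and whp its block is selected at least once. ∎

## VI. Future Work

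The overhead in Theorem I.2 comes from losing a polylogarithmic factor at each of $O(\log\log n)$ levels. Can the trials share their recursive work, so that an equally short argument matches the polylogarithmic overhead of [PY26]?

The proofs of Lemma II.8 and of identity (3) apply to any symmetric submodular function. The ordering and the size bound are specific to graphs. Analogues of these two lemmas would extend the method to other cut functions, such as those of weighted hypergraphs.
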